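\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\Rew}{\mathtt{Rew}}
\newcommand{\Reg}{\mathtt{Reg}}
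\newcommand{\Viol}{\mathtt{Viol}}
\newcommand{\Risk}{\mathtt{Risk}}
\newcommand{\CBwLC}{\texttt{CBwLC}}
\newcommand{\Ladder}{\texttt{Ladder}}
\newcommand{\Tracker}{\texttt{Tracker}}

\title{Constrained Contextual Bandits in a Changing Environment:\\
The Price of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with packing and covering constraints when the
environment changes over time. The guarantees of \citet{SZSF} for this problem
require advance knowledge of the number $S$ of stationary segments and of the
Slater margin $\zeta$. We determine, up to polylogarithmic factors, what is
achievable without this knowledge. Let $\Gamma=\sqrt{KST\log N}$ be the optimal
unconstrained rate for $K$ arms, $N$ policies and $T$ rounds. Our algorithm
knows neither $S$ nor $\zeta$, and has one free parameter $V$. Its constraint
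violation is $\tO(V+\Gamma)$. Its regret is always $\tO(\Gamma/\zeta)$, and it
is $\tO(\Gamma)$, with no margin at all, whenever $\Gamma\le V$. It also adapts
to gradual drift, and it can be implemented with an ordinary online regression
oracle.

Conversely, for policy classes of at least polynomial size, every algorithm
with violation $V$ in stationary environments has regret
$\Omega(\min\{T,\Gamma/\zeta\})$ once $\min\{\Gamma,T\}$ exceeds a constant
multiple of $V$. Thus our algorithm traces the whole Pareto frontier. Not
knowing $S$, which is free without constraints, costs a factor
$\widetilde\Theta(\min\{1/\zeta,\,(T/(K\log N))^{1/4}\})$.
\end{abstract}

\section{Introduction}

\xhdr{Our scope.}
In \emph{contextual bandits with linear constraints} (\CBwLC), an algorithm
repeatedly sees a context and picks one of $K$ arms. The arm yields a reward
and contributes, positively or negatively, to each of $d$ long-term
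constraints. Typical constraints are budgets, sales quotas and
return-on-investment targets. We allow the distribution of contexts and outcomes
to change at unknown times. We compare against the \emph{pacing benchmark} of
\citet{SZSF}, which plays in each round the best randomized policy that is
feasible for that round. The \emph{pacing regret} is the larger of the reward
shortfall and the constraint violation.

Without constraints, such changes are well understood. The optimal regret with
$S$ stationary segments is of order $\sqrt{ST}$, and it can be attained without
knowing $S$ \citep{AGO,CLLW,WL}. With constraints, \citet{SZSF} obtain pacing
regret of order $\sqrt{ST}/\zeta$ if every round has a solution that is
feasible by a margin $\zeta$, and $S^{1/4}T^{3/4}$ in general. Their contextual
algorithm is tuned using both $S$ and $\zeta$. They ask for guarantees that do
not need $\zeta$ as an input, and for guarantees that improve when the changes
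are small. We address the question behind these requests: how well can a
constrained learner do if it is told nothing about how the environment will
change?

\xhdr{Our contributions.}
We answer this question up to polylogarithmic factors. Fix a class of $N$
policies, or of $N$ regression functions, and write
$\Gamma(S)=\sqrt{KST\ln N}$. For $V\in[0,T]$, define
\begin{align}\label{eq:profile}
\Psi_V(S,\zeta):=
\begin{cases}
V & \text{if } \Gamma(S)\le V,\\
\min\{T,\ \Gamma(S)/\zeta\} & \text{otherwise.}
\end{cases}
\end{align}
For each $V$, one algorithm has pacing regret $\tO(\Psi_V(S,\zeta))$ for all
$S$ and $\zeta$ at once (Theorem~\ref{thm:main}). Conversely, suppose $N$ is at
least a fixed polynomial in $T$. Then for every algorithm and every $\zeta$
there is a $V$ such that the worst-case pacing regret is
$\Omega(\Psi_V(S,\zeta))$ for all $S$ (Theorem~\ref{thm:lb} and
Corollary~\ref{cor:frontier}).

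One can view $V$ as an insurance premium, paid in constraint violation even if
the environment never changes. It covers up to $V^2/(KT\ln N)$ segments. Within
this range the margin is irrelevant. Just beyond it, the regret jumps by a
factor $1/\zeta$, and becomes linear if there is no margin. No algorithm can
notice in time that its coverage has run out. Consequently, the best possible
ratio to the known-$S$ minimax rate, uniformly over $S$, is
\[
\widetilde\Theta\Bigl(\min\Bigl\{\frac1\zeta,\
\Bigl(\frac{T}{K\ln N}\Bigr)^{1/4}\Bigr\}\Bigr).
\]

The algorithm has three layers. The bottom layer is the Lagrangian game of
\citet{ISSS,SZSF}, and it only needs to work in a (nearly) stationary
environment. The middle layer tracks a concave function of the total outcome
through an unknown number of changes. The top layer sets the price of
violation. It doubles the price only after enough surplus reward has been
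earned to cover the higher price. It also pays a small rebate for unused
capacity, which exposes prices that are too high.

\xhdr{Special cases.}
With $V=0$, the algorithm has pacing regret $\tO(\Gamma(S)/\zeta)$ with no
knowledge of $S$ or $\zeta$. For a finite policy class, the same algorithm has
pacing regret
\[
\tO\Bigl(\bigl(\sqrt{KT\ln N}+(\Delta K\ln N)^{1/3}\,T^{2/3}\bigr)/\zeta\Bigr),
\]
where $\Delta$ is the unknown total magnitude of all changes. For a constant
margin, these are the rates known for the unconstrained problem
\citep{BGZ,CLLW}. This answers the two questions of \citet{SZSF} mentioned
above, simultaneously. The bounds extend to knapsack constraints that may never
be exceeded (Corollary~\ref{cor:hard}).

If $S$ is known, choosing $V\approx\Gamma(S)$ replaces both $\sqrt{ST}/\zeta$
and $S^{1/4}T^{3/4}$ by $\sqrt{ST}$. So the margin matters only because $S$ is
unknown. This obstruction appears already with two arms and no contexts. There,
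with zero margin, any algorithm with $\tO(\sqrt T)$ violation in stationary
environments has linear regret in some environment with
$\mathrm{polylog}(T)$ switches (Theorem~\ref{thm:two}).

\subsection{Additional background and related work}

\xhdr{Constraints in a stationary environment.}
Bandits with knapsacks are due to \citet{BKS}; see \citet{ADL} for the
contextual version. The closest work to ours is \citet{SZSF}, from which we
take the model, the benchmark and the bottom layer. An unknown margin is handled
by \citet{GL} and \citet{BCC}. Square-root rates without a margin are obtained
by \citet{GZL} and \citet{BY} using optimistic estimates, and by \citet{YLL} in
online convex optimization. \citet{SS} treat adversarial contexts with fixed
mean outcomes. Prices that grow exponentially with the violation appear in
\citet{SV}, and our doubling rule is in this spirit.

\xhdr{Constraints in a changing environment.}
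Against the best fixed distribution, even one switch rules out vanishing regret
\citep{ISSS}. This motivates restricted benchmarks, such as the pacing
benchmark or those in \citet{BLMSX}. Without contexts, \citet{LJL} obtain
dynamic regret bounds given a known variation budget, \citet{SiS} bounds
dynamic regret via path length and variation, and \citet{SKCMG} adapt to the
deviation of the constraints from a fixed distribution. We are not aware of an
earlier contextual algorithm with the optimal dependence on an unknown $S$, or
of a lower bound that separates known from unknown $S$ for pacing regret.

\xhdr{Adaptivity.}
Randomly scheduled probes at many scales are due to \citet{AGO} and
\citet{CLLW}. Our middle layer is a variant of the black-box scheme of
\citet{WL}. Their theorem concerns additive scalar rewards and a base algorithm
that reports optimistic values, so we give a separate proof. Without
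constraints, adaptation to $S$ fails against an adaptive adversary \citep{MZ};
our environments are oblivious. Our lower bounds use the mixture method from
nonparametric testing \citep{IS}. They resemble the impossibility of adaptive
confidence intervals \citep{Low}.

\subsection{Organization}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} presents the
algorithm and its guarantee, and Section~\ref{sec:analysis} proves it.
Section~\ref{sec:primal} supplies primal algorithms. The lower bounds and the
frontier are in Section~\ref{sec:lb}.

\section{Model and preliminaries}\label{sec:model}

\xhdr{The problem.}
There are $K\ge2$ arms, $d\ge1$ constraints and $T\ge2$ rounds. Unknown
distributions $\cD_1,\dots,\cD_T$ are fixed in advance. In round $t$, a context
$x_t$ and \emph{outcome vectors}
\[
y_t(a)=\bigl(r_t(a);\,g_{t,1}(a),\dots,g_{t,d}(a)\bigr)\in[0,1]\times[-1,1]^d,
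\qquad a\in[K],
\]
are drawn from $\cD_t$, independently of the past. The algorithm sees $x_t$,
picks an arm $a_t$, and observes $y_t:=y_t(a_t)=(r_t;g_{t,1},\dots,g_{t,d})$.
Coordinate $0$ is the reward, and constraint $i$ asks for $\sum_t g_{t,i}\le0$.

\begin{remark}
A resource with consumption $c_{t,i}\in[-1,1]$ and budget $B\in[0,T]$
corresponds to $g_{t,i}=\pm(c_{t,i}-B/T)/2$, with the plus sign for packing and
the minus sign for covering. A margin $\zeta$ in the units of \citet{SZSF} is a
margin $\zeta B/(2T)$ in ours.
\end{remark}

\xhdr{The benchmark.}
Let $\Pi$ be a class of policies (maps from contexts to arms) that contains the
constant policies. For a distribution $D$ over $\Pi$, let $\mu_t(D)$ be its
expected outcome vector in round $t$. The set $\cZ_t$ of all vectors $\mu_t(D)$
is convex. For convenience we take it to be closed, as it is for finite $\Pi$.
The \emph{value} and the \emph{margin} of round $t$ are
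\[
\Opt_t:=\max\{z_0:\ z\in\cZ_t,\ z_i\le0\ \ \forall i\in[d]\},\qquad
\zeta_t:=\max_{z\in\cZ_t}\ \min_{i\in[d]}\,(-z_i).
\]
We assume only that each round is feasible, that is, $\zeta_t\ge0$. Define
\[
\Reg(\tau):=\sum_{t\le\tau}(\Opt_t-r_t),\qquad
\Viol(\tau):=\max_{i\in[d]}\sum_{t\le\tau}g_{t,i}.
\]
The pacing regret is $\max\{0,\Reg(T),\Viol(T)\}$.

\xhdr{Measuring change.}
Fix a pseudo-metric $\dist$ on rounds that vanishes when $\cD_s=\cD_t$ and
satisfies $\|\mu_s(D)-\mu_t(D)\|_\infty\le\dist(s,t)$ for all $D$. Fix also a
tolerance $\kappa\ge1$. Both are specified in Section~\ref{sec:primal}. An
interval $I$ of rounds is \emph{calm} if $\dist(s,t)\le\kappa/\sqrt{|I|}$ for
all $s,t\in I$. In our upper bounds, $S$ is the size of any partition of $[T]$
into calm intervals. This covers both switches and drift.

\begin{lemma}\label{lem:drift}
One can take $S$ to be one plus the number of switches, that is, of rounds $t$
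with $\cD_t\ne\cD_{t+1}$. One can also take
$S\le1+(2T\Delta^2/\kappa^2)^{1/3}$, where $\Delta:=\sum_{t<T}\dist(t,t+1)$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, build the intervals from left to
right, extending each while it stays calm. Every interval $I$ but the last has
$\Delta_I:=\sum_{t\in I}\dist(t,t+1)>\kappa/\sqrt{2|I|}$. Hence
$1\le(2|I|)^{1/3}(\Delta_I/\kappa)^{2/3}$. Sum over these intervals and apply
H\"older's inequality.
\end{proof}

\xhdr{Additional notation.}
Fix a failure probability $\delta\in(0,1)$. Let $\iota:=\ln(12dT^2/\delta)$ and
$M:=\lceil\log_2T\rceil+1$. The notation $\tO(\cdot)$ hides powers of $\iota$
and $M$. It does not hide factors of $K$ or $\ln N$.

\section{Adaptive Lagrangian framework}\label{sec:alg}

We use a \emph{primal algorithm}, which takes a horizon $h$ as input. Before
its $k$-th round it is shown a weight vector $w_k\in\mathbb{R}^{d+1}$ with
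$\|w_k\|_1\le1$, which may depend on its past. It plays a distribution over
$\Pi$, observes the outcome $y_k$, and earns $\ip{w_k}{y_k}$. We need it to
perform well only on calm intervals.

\begin{assumption}\label{ass:primal}
There is a known $\rho\ge\kappa$ with the following property. Let $I$ be a calm
interval with first round $s$, and fix $z\in\cZ_s$. Execute the primal algorithm
with horizon $h$ on a fixed increasing sequence of at most $h$ rounds from $I$.
Then, with probability at least $1-e^{-\iota}$,
\[
\textstyle\sum_{k\le\tau}\ip{w_k}{z-y_k}\le\rho\sqrt h\qquad\text{for all }\tau.
\]
\end{assumption}

The algorithm uses three constants derived from $\rho$, all of order
$\tO(\rho)$:
\[
\beta:=\rho+\sqrt{2\iota},\qquad \alpha:=230\,\beta M\iota,\qquad
\theta:=22\,\alpha.
\]

\xhdr{Bottom layer: runs.}
An \emph{objective} is a function $F(y)=\min_{w\in W}\ip{w}{y}$, where $W$
consists of at most $2d$ vectors of $\ell_1$-norm at most $1$. Every objective
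is positively homogeneous and $1$-Lipschitz in $\ell_\infty$. It is also
superadditive: $F(y+y')\ge F(y)+F(y')$.

A \emph{run} with horizon $h$ pairs a fresh copy of the primal algorithm with a
fresh copy of Hedge \citep{FS} over $W$, with learning rate
$\sqrt{2\ln(2d)/h}$. In the $k$-th round of the run, $w_k$ is the mean of
Hedge's distribution, the primal algorithm plays, and each $w\in W$ is charged
the loss $\ip{w}{y_k}$. A run sees only its own rounds, which need not be
consecutive.

\xhdr{Middle layer: tracking an objective.}
The next procedure keeps an estimate $u$ of the best per-round value of $F$. It
restarts whenever some run is inconsistent with $u$, in either direction.

\begin{algo}[$\Tracker(F)$]\label{alg:tracker}
Time is divided into \emph{epochs}. An epoch starts with $u=0$ and consists of
\emph{blocks} $n=0,1,2,\dots$ Block $n$ has $M2^n$ rounds and proceeds as
follows.
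\begin{enumerate}
\item Deal the rounds of the block cyclically into \emph{lanes}
$0,\dots,M-1$. For each $m\le n$, cut lane $m$ into \emph{slots}, each made of
$2^m$ successive rounds of that lane.
\item Mark each slot of lane $m$ independently with probability $2^{(m-n)/2}$.
A marked slot is played by its own run, called a \emph{probe}, with horizon
$2^m$ and \emph{threshold} $3\beta\,2^{m/2}$.
\item All remaining rounds of the block are played by one \emph{main run}, with
horizon $M2^n$ and threshold $3\beta M\,2^{n/2}$.
\item After each round, consider the run that played it. Let $\tau$ be its
number of rounds so far and $Y$ its total outcome. If $|F(Y)-\tau u|$ exceeds
its threshold, raise an \emph{alarm} and start a new epoch.
\item If the block ends without an alarm, set $u=F(Y)/2^n$, where $Y$ is the
total outcome of the probe in lane $n$.
\end{enumerate}
\end{algo}

Block $n$ can start only if $2^n\le T$, so $n\le M-1$. Thus lane $n$ exists,
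and its only slot is always marked.

\xhdr{Top layer: setting the price.}
There are \emph{levels} $\ell=0,\dots,M$. Level $\ell$ has \emph{price}
$\eta_\ell=2^\ell$ and \emph{rebate} $\eta'_\ell=\eta_\ell/8$, except that
$\eta'_0=0$. Define
\[
\phi_\ell(x):=\max\{\eta_\ell\,x,\ \eta'_\ell\,x\},\qquad
G_\ell(y):=y_0-\phi_\ell\bigl(\max_{i\in[d]}y_i\bigr).
\]
Then $G_\ell/(2\eta_\ell)$ is an objective. Its vectors are
$(e_0-c\,e_i)/(2\eta_\ell)$ for $i\in[d]$ and $c\in\{\eta_\ell,\eta'_\ell\}$.

\begin{algo}[$\Ladder(V)$, with $V\ge0$]\label{alg:ladder}
Time is divided into \emph{phases}, and the first phase is at level $0$. A
phase at level $\ell$ executes a fresh copy of $\Tracker(G_\ell/(2\eta_\ell))$.
After $\tau$ rounds of the phase, let $X$ be the maximum over $i\in[d]$ of the
sum of $g_{t,i}$ over these rounds.
\begin{itemize}
\item \emph{Climb.} If $\ell<M$ and
$X\ge\theta\sqrt\tau+V\cdot\ind{\text{no phase has yet climbed from level }\ell}$,
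start a new phase at level $\ell+1$.
\item \emph{Fall.} If $\ell\ge1$ and $X\le-\theta\sqrt\tau$, start a new phase
at level $0$.
\end{itemize}
\end{algo}

\begin{remark}
At price $\eta$, tracking errors are multiplied by $\eta$. The first climb from
this price waits for violation $V$, which must have bought extra reward of about
$\eta V$. This surplus pays for the errors at price $2\eta$ whenever $V$ is
large enough. If $V$ is too small, the price may rise without justification. But
at a price well above $1/\zeta$, the rebate makes it profitable to leave
capacity unused, and doing so causes a fall.
\end{remark}

\begin{remark}
Each round takes one step of the primal algorithm and $O(d)$ further
operations. At most $M+1$ runs are active at any time.
\end{remark}

\xhdr{Our guarantees.}
The algorithm is given neither $S$ nor any information about the margins.

\begin{theorem}\label{thm:main}
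Suppose Assumption~\ref{ass:primal} holds and $[T]$ can be partitioned into $S$
calm intervals. Let
\[
R:=\theta\sqrt{(M+3)\,ST}=\tO\bigl(\rho\sqrt{ST}\bigr).
\]
With probability at least $1-\delta$, $\Ladder(V)$ satisfies the following for
all $\tau\in[T]$.
\begin{itemize}
\item[(a)] $\Viol(\tau)\le 2R+MV$.
\item[(b)] $\Reg(\tau)\le 32R/\zeta+2\,|\{t:\zeta_t<\zeta\}|$ for every
$\zeta\in(0,1]$.
\item[(c)] If $V\ge2R$, then $\Reg(\tau)\le2R$, whatever the margins are.
\end{itemize}
\end{theorem}

Since these bounds hold at all times, they also handle hard budgets.

\begin{corollary}\label{cor:hard}
Suppose $g_{t,i}=c_{t,i}-B/T$ with $c_{t,i}\in[0,1]$ and $1\le B\le T$, and
some arm always has zero consumption. Execute $\Ladder(0)$, and switch to this
arm for good once some remaining budget is below $1$. No budget is ever
exceeded, and $\Reg(T)\le35R\cdot T/B$ with probability at least $1-\delta$.
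\end{corollary}
\begin{proof}
If the switch happens after round $\tau$, then $B-1<\tau B/T+2R$ by part (a).
Hence $T-\tau\le3R\cdot T/B$. Apply part (b) with $\zeta=B/T$ to the rounds
before the switch.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only bounded outcomes, the convexity
of $\cZ_t$, and Assumption~\ref{ass:primal}. So a round could equally be an
episode of a Markov decision process.
\end{remark}

\section{Analysis of \Ladder}\label{sec:analysis}

Fix a partition of $[T]$ into calm intervals $I_1,\dots,I_S$. Let $j(t)$ be the
index of the interval that contains round $t$. Let $\cZ^j$ be the set $\cZ_s$
for the first round $s$ of $I_j$. For an objective $F$, write
$F^*_j:=\max_{z\in\cZ^j}F(z)$.

\subsection{The clean event}

Consider block $n$ of some epoch, with estimate $u$, and let
$\gamma_j:=F_j^*-u$. If $\gamma_j>4\beta2^{-n/2}$, let $m_j\le n$ be the least
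integer $m\ge0$ with $\gamma_j>4\beta2^{-m/2}$. A slot is \emph{critical} if,
for some such $j$, it belongs to lane $m_j$ and lies within $I_j$. Order the
critical slots by their last rounds. The \emph{mass} of a slot is its
probability of being marked. All of this is determined before the marks of the
block are drawn.

The \emph{clean event} consists of four statements.
\begin{itemize}
\item[(E1)] Suppose the first $\tau$ rounds of a run, or of a phase, lie in
$I_j$ and have total outcome $Y$. Then $\|Y-\tau z\|_\infty\le\beta\sqrt\tau$
for some $z\in\cZ^j$.
\item[(E2)] Suppose the first $\tau$ rounds of a run with horizon $h$ lie in
$I_j$ and have total outcome $Y$. Then $|F(Y)-\tau F^*_j|\le\beta\sqrt h$.
\item[(E3)] In every block $n$, each lane $m\le n$ has at most
$3\iota\,2^{(n-m)/2}$ marked slots.
\item[(E4)] In every block, each initial list of critical slots with total mass
at least $\iota$ contains a marked slot.
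\end{itemize}

\begin{lemma}\label{lem:clean}
The clean event has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
At most $T$ runs, $T$ blocks and $T$ phases are ever started. We condition on
the history at the start of each. The planned rounds of a run are then fixed,
and an interruption only truncates the run.

For (E1), let $D_t$ be the distribution played in round $t$, let $s$ be the
first round of $I_j$, and let $z$ be the average of $\mu_s(D_t)$ over the
$\tau$ rounds. By calmness, replacing $\mu_s$ with $\mu_t$ changes the sum by
at most $\tau\kappa/\sqrt{|I_j|}\le\rho\sqrt\tau$. By Azuma--Hoeffding, each
coordinate of $\sum_t(y_t-\mu_t(D_t))$ exceeds $\sqrt{2\iota\tau}$ in absolute
value with probability at most $2e^{-\iota}$. So (E1) fails with probability
at most $4(d+1)T^2e^{-\iota}$.

The upper bound on $F(Y)$ in (E2) follows from (E1). For the lower bound, let
$z\in\cZ^j$ attain $F^*_j$. Hedge has regret at most
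$\sqrt{2h\ln(2d)}\le\sqrt{2\iota h}$ on every prefix. By
Assumption~\ref{ass:primal},
\[
F(Y)\ \ge\ \sum_{k\le\tau}\ip{w_k}{y_k}-\sqrt{2\iota h}
\ \ge\ \sum_{k\le\tau}\ip{w_k}{z}-\beta\sqrt h\ \ge\ \tau F_j^*-\beta\sqrt h,
\]
because each $w_k$ is in the convex hull of $W$. This adds $Te^{-\iota}$ to the
failure probability.

The count in (E3) is binomial with mean $\nu=2^{(n-m)/2}\ge1$. It exceeds
$2\nu+\iota$ with probability at most $e^{(e-1)\nu-2\nu-\iota}\le e^{-\iota}$.
There are at most $T^2$ pairs of a block and a lane. In each block, (E4) fails
only if the shortest list in question is entirely unmarked, which has
probability at most $e^{-\iota}$. The total is at most
$12dT^2e^{-\iota}=\delta$.
\end{proof}

The rest of this section is deterministic and assumes the clean event.

\subsection{Guarantee for \Tracker}

\begin{lemma}\label{lem:tracker}
Let $J$ be the set of the first $\tau$ rounds of a copy of $\Tracker(F)$.
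Suppose $J$ meets $s$ of the calm intervals. Then
\[
F\Bigl(\sum_{t\in J}y_t\Bigr)\ \ge\ \sum_{t\in J}F^*_{j(t)}-\alpha\sqrt{s\tau}.
\]
\end{lemma}

\begin{proof}
We bound the number of epochs, and then compare both sides with the estimate
$u$ in each block.

\xhdr{Step 1 (no false alarms).}
Suppose all rounds of the current epoch so far lie in $I_j$, and we are in
block $n$. Then $|u-F^*_j|\le2\beta2^{-n/2}$. For $n=0$ this holds because
$|F_j^*|\le1$. For $n\ge1$ it is (E2) for the probe that defined $u$. Applying
(E2) again, a run with horizon $h$ that has played $\tau'$ rounds satisfies
\[
|F(Y)-\tau'u|\le\beta\sqrt h+2\beta h\,2^{-n/2}.
\]
This is at most its threshold, both for probes ($h\le2^n$) and for the main run
($h=M2^n$). So every epoch that ends in an alarm straddles a boundary between
calm intervals. It follows that $J$ meets at most $s$ epochs.

\xhdr{Step 2 (the algorithm earns $u$).}
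Fix a block $n$ with estimate $u\in[-1,1]$, and let $J'$ be the set of its
rounds that are played within $J$. Every run of the block is within its
threshold, except that the run raising an alarm may overshoot by at most $2$.
By (E3), the thresholds of the probes in one lane sum to at most
$9\beta\iota2^{n/2}$. By superadditivity,
\begin{align}\label{eq:earn}
F\Bigl(\sum_{t\in J'}y_t\Bigr)\ \ge\ |J'|\,u-14\,\beta M\iota\,2^{n/2}.
\end{align}

\xhdr{Step 3 (the optimum is rarely far above $u$).}
Let $L_j:=|J'\cap I_j|$. We claim that
\begin{align}\label{eq:missed}
\sum_jL_j\gamma_j\ \le\ 40\,\beta M\iota\,2^{n/2}+9\beta\sqrt M\,\sum_j\sqrt{L_j}.
\end{align}
The indices with $\gamma_j\le4\beta2^{-n/2}$ contribute at most
$4\beta M2^{n/2}$. For any other index, let $h_j=2^{m_j}$. Since
$\gamma_j\le2<4\beta$, we have $m_j\ge1$. The minimality of $m_j$ then gives
$4\beta/\sqrt{h_j}<\gamma_j\le6\beta/\sqrt{h_j}$.

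If a critical slot in $I_j$ is marked and played to its end, then (E2) gives
\[
F(Y)-h_ju\ge h_j\gamma_j-\beta\sqrt{h_j}>3\beta\sqrt{h_j},
\]
and an alarm is raised. So the block cannot continue past the end of its first
marked critical slot. Let $c_j$ be the number of critical slots contained in
$J'\cap I_j$. By (E4), their total mass satisfies
\begin{align}\label{eq:mass}
\sum_jc_j\sqrt{h_j}\;2^{-n/2}\ \le\ \iota+1\ \le\ 2\iota.
\end{align}
The interval $J'\cap I_j$ has at least $L_j/M-1$ rounds in lane $m_j$. At most
$2(h_j-1)$ of them belong to slots that are not contained in this interval.
Hence $L_j\le Mh_j(c_j+2)$.

If $c_j=0$, then $L_j\gamma_j\le6\beta L_j/\sqrt{h_j}\le6\beta\sqrt{2ML_j}$.
If $c_j\ge1$, then $L_j\le3Mh_jc_j$, so
$L_j\gamma_j\le18\beta Mc_j\sqrt{h_j}$. By \eqref{eq:mass}, terms of the latter
kind sum to at most $36\beta M\iota2^{n/2}$. This proves \eqref{eq:missed}.

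\xhdr{Step 4 (summing over blocks).}
If an epoch has $L$ rounds in $J$, each block that it starts within $J$ has
$2^n\le L$. So the numbers $2^{n/2}$ sum to at most $4\sqrt L$ over the epoch,
and by Step 1 to at most $4\sqrt{s\tau}$ over $J$. There are at most $sM$
blocks in $J$, hence at most $2sM$ nonempty sets $J'\cap I_j$. So the numbers
$\sqrt{L_j}$ sum to at most $\sqrt{2Ms\tau}$. Now add \eqref{eq:earn} and
\eqref{eq:missed} over all blocks and use superadditivity. The total error is
at most $(216\,\beta M\iota+13\,\beta M)\sqrt{s\tau}\le\alpha\sqrt{s\tau}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\tau\in[T]$ and truncate the execution after round $\tau$. For a phase
$p$, let $T_p$ be its length, $S_p$ the number of calm intervals it meets,
$\Rew_p$ its total reward, and $X_p$ its final value of $X$. Put
$R_p:=\theta\sqrt{S_pT_p}$, and note that $R_p\ge1$.

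\xhdr{Step 1 (the price does not oscillate).}
We show that a climbing phase and an immediately following falling phase cannot
both lie within one calm interval $I_j$. Suppose they do. Let the first phase
have level $\ell$, price $\eta$, length $L$ and average outcome $y$. Let the
second have length $L'$ and average outcome $y'$. Its price is $2\eta$ and its
rebate is $\eta/4$. The stopping rules give
\[
x:=\max_{i\in[d]}y_i\ge\theta/\sqrt L,\qquad
x':=\max_{i\in[d]}y'_i\le-\theta/\sqrt{L'}.
\]
Choose $q\in(0,1)$ with $qx=(1-q)|x'|$, and call this positive number $\sigma$.
Then
\[
\eps:=q/\sqrt L+(1-q)/\sqrt{L'}\ \le\ 2\sigma/\theta.
\]
The mixture $\bar y=qy+(1-q)y'$ has $\bar y_i\le0$ for all $i\in[d]$. So both
$G_\ell(\bar y)$ and $G_{\ell+1}(\bar y)$ are at least $\bar y_0$. By (E1) and
convexity, $\bar y$ is within $\beta\eps$ of a point of $\cZ^j$. Both functions
are $4\eta$-Lipschitz, so their maxima over $\cZ^j$ are at least
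$\bar y_0-4\eta\beta\eps$. Lemma~\ref{lem:tracker} with $s=1$ now gives
\begin{align*}
y_0-\eta x\ &\ge\ \bar y_0-4\eta\beta\eps-4\eta\alpha/\sqrt L,\\
y'_0+\tfrac{\eta}{4}|x'|\ &\ge\ \bar y_0-4\eta\beta\eps-4\eta\alpha/\sqrt{L'}.
\end{align*}
Average these inequalities with weights $q$ and $1-q$. The rewards cancel, and
we obtain $\frac34\sigma\le4(\alpha+\beta)\eps\le16\alpha\sigma/\theta$. This
contradicts $\theta=22\alpha$.

\xhdr{Step 2 (total tracking error).}
Consider the completed phases that lie within one calm interval. A fall cannot
follow a fall, since there are no falls from level $0$. By Step 1, it cannot
follow a climb. So these phases consist of at most one fall followed by at most
$M$ climbs. At most $S-1$ further phases straddle a boundary, and at most one
phase is unfinished. Thus there are at most $(M+2)S$ phases, and
$\sum_pS_p\le(M+3)S$. By Cauchy--Schwarz,
\begin{align}\label{eq:sumR}
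\textstyle\sum_pR_p\le R.
\end{align}

Let phase $p$ have level $\ell$, and write
$G^*_t:=\max_{z\in\cZ_t}G_\ell(z)$ for $t\in p$. Replacing $\cZ^{j(t)}$ with
$\cZ_t$ changes the maximum of an objective by at most
$\kappa/\sqrt{|I_{j(t)}|}$. Over the phase, these changes sum to at most
$\kappa\sqrt{S_pT_p}$. Since $2(\alpha+\kappa)\le\theta$,
Lemma~\ref{lem:tracker} yields
\begin{align}\label{eq:phase}
\Rew_p-\phi_\ell(X_p)\ \ge\ \sum_{t\in p}G^*_t-\eta_\ell R_p.
\end{align}
Evaluating $G_\ell$ at the points that define $\Opt_t$ and $\zeta_t$ shows that
\begin{align}\label{eq:Gstar}
G_t^*\ \ge\ \max\{\Opt_t,\ \eta'_\ell\,\zeta_t\}\ \ge\ 0.
\end{align}

\xhdr{Step 3 (constraint violations).}
We have $\Viol(\tau)\le\sum_pX_p$. The quantity $X$ changes by at most $1$ per
round. So a phase at level $\ell<M$ has $X_p\le2R_p+V$, and the term $V$ can be
dropped if the phase ends with a fall or if an earlier phase has climbed from
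$\ell$. Hence $V$ is needed at most once per level. At level $M$ we have
$\eta_M\ge T$, so \eqref{eq:phase} and \eqref{eq:Gstar} give $X_p\le1+R_p$.
Part (a) follows from \eqref{eq:sumR}.

\xhdr{Step 4 (regret).}
At level $\ell\ge1$, the rule for falls gives $X_p\ge-2R_p$, and so
$\phi_\ell(X_p)\ge-\eta_\ell R_p$. At level $0$ we have $\phi_0\ge0$. If $p$ is
the first phase to climb from level $\ell$, then
$\phi_\ell(X_p)\ge\eta_\ell V$. Therefore \eqref{eq:phase} implies
\begin{align}\label{eq:key}
\Rew_p\ \ge\ \sum_{t\in p}G^*_t-2\eta_\ell R_p
+\eta_\ell V\cdot\ind{p\text{ is the first climb from level }\ell}.
\end{align}

\emph{Part (c).} Let $\ell^*$ be the highest level at which a round was played.
There was a first climb from each lower level. Sum \eqref{eq:key} over all
phases, and use \eqref{eq:sumR} and \eqref{eq:Gstar}:
\[
\Reg(\tau)\ \le\ 2^{\ell^*}\cdot2R-(2^{\ell^*}-1)V
\ =\ 2R+(2^{\ell^*}-1)(2R-V)\ \le\ 2R.
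\]

\emph{Part (b).} Let $b_p$ be the number of rounds $t\in p$ with
$\zeta_t<\zeta$. If $\eta_\ell\le16/\zeta$, then by \eqref{eq:key} and
\eqref{eq:Gstar} the regret in phase $p$ is at most $32R_p/\zeta$. Otherwise
$\ell\ge1$, and the same two inequalities give
\[
\frac{\eta_\ell\zeta}{16}\,T_p\ \ge\ T_p\ \ge\ \Rew_p\ \ge\
\frac{\eta_\ell\zeta}{8}\,(T_p-b_p)-2\eta_\ell R_p.
\]
So $T_p\le32R_p/\zeta+2b_p$, and the regret in the phase is at most $T_p$.
Summing over phases and using \eqref{eq:sumR} completes the proof. \qed

\section{Primal algorithms via policy classes and regression oracles}
\label{sec:primal}

We verify Assumption~\ref{ass:primal} in the two standard models. Both primal
algorithms are known; we only check that they tolerate the drift in a calm
interval.

\begin{theorem}[finite policy class]\label{thm:exp4}
Let $\Pi$ be finite, let $\dist(s,t)=\max_D\|\mu_s(D)-\mu_t(D)\|_\infty$, and
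let $\kappa=\sqrt{K(\ln|\Pi|+\iota)}$. Then Assumption~\ref{ass:primal} holds
with $\rho=O(\kappa)$.
\end{theorem}
\begin{proof}
Use Exp4.P \citep{BLLRS}. Its experts are the policies in $\Pi$ and the uniform
expert, so it plays distributions over $\Pi$. Against adaptively chosen bounded
payoffs, its regret over $h$ rounds is $O(\sqrt{Kh\ln(|\Pi|/\delta')})$ with
probability at least $1-\delta'$. To cover a prefix, apply this bound with all
later payoffs set to zero. Take a union bound over prefixes, with
$\delta'=e^{-\iota}/(2T)$.

Write $z=\mu_s(D)$. The regret bound holds against the realized payoffs of $D$.
By the maximal Azuma--Hoeffding inequality, passing to their conditional means
costs $O(\sqrt{h\iota})$, except with probability $e^{-\iota}/2$. Passing from
$\mu_t(D)$ to $z$ costs at most $\kappa\sqrt h$.
\end{proof}

Together with Theorem~\ref{thm:main} and Lemma~\ref{lem:drift}, this gives the
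bound in terms of $\Delta$ stated in the introduction.

Now let $\Pi$ be the set of all policies. Assume that each conditional mean
$f_t(x,a):=\E[y_t(a)\mid x_t=x]$ belongs to a known class $\cF$ of functions
with values in $[-1,1]^{d+1}$. An \emph{online regression oracle} receives
triples $(x,w,a)$ and predicts scores in $[-1,1]$. We assume that, on every
sequence of length at most $T$, its total square loss exceeds that of each
predictor $\ip{w}{f(x,a)}$, $f\in\cF$, by at most $U$. For finite $\cF$, the
aggregating algorithm of \citet{Vovk} has $U=O(\ln|\cF|)$. The oracle needs no
guarantee against switching comparators.

\begin{theorem}[regression oracle]\label{thm:reg}
Let $\dist(s,t)$ be $\sup_{x,a}\|f_s(x,a)-f_t(x,a)\|_\infty$ plus twice the
total variation distance between the laws of $x_s$ and $x_t$. Let
$\kappa=\sqrt{U+\iota}$. Then Assumption~\ref{ass:primal} holds with
$\rho=O(\sqrt{K(U+\iota)})$.
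\end{theorem}
\begin{proof}
Use SquareCB \citep{FR} with parameter $\gamma=\sqrt{Kh/(U+\iota)}$. Given
predictions $\hat v_k(a)$, it plays arm $a$ with probability
$p_k(a)=1/(\nu_k+\gamma(\max_b\hat v_k(b)-\hat v_k(a)))$, where $\nu_k>0$ is a
normalizer. It then passes the score $\ip{w_k}{y_k}$ to the oracle.

Let $v_k(a)$ be the true conditional mean of this score, let
$\xi=v_k-\hat v_k$, and put $e_k=\E_{a\sim p_k}[\xi(a)^2]$. For every arm $b$,
\begin{align}\label{eq:igw}
v_k(b)-\E_{p_k}[v_k]
=\frac K\gamma-\frac1{\gamma p_k(b)}
+\E_{a\sim p_k}\Bigl[\xi(a)\Bigl(\frac{\ind{a=b}}{p_k(b)}-1\Bigr)\Bigr]
\le\frac K\gamma+\frac\gamma4\,e_k,
\end{align}
where the last step is the AM--GM inequality.

Let $\eps=\kappa/\sqrt{|I|}$. The predictor given by $f_s$ is within $\eps$ of
$v_k$. Let $Q_k$ be the oracle's square loss in round $k$ minus that of this
predictor. Then $|Q_k|\le4$ and $\sum_{k\le\tau}Q_k\le U$. Given the past and
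the context, $\E[Q_k]\ge e_k-\eps^2$ and $\E[Q_k^2]\le32(e_k+\eps^2)$. By
Freedman's inequality, except with probability $e^{-\iota}/2$, for all $\tau$,
\[
\sum_{k\le\tau}(e_k-\eps^2)\le U+\tfrac12\sum_{k\le\tau}(e_k+\eps^2)+O(\iota).
\]
Since $\tau\eps^2\le\kappa^2$, we get $\sum_{k\le\tau}e_k=O(U+\iota)$. So the
right-hand side of \eqref{eq:igw} sums to $O(\sqrt{Kh(U+\iota)})$. Finally,
$\ip{w_k}{z}\le\E[\max_bv_k(b)\mid\text{past}]+\eps$, and the terms $\eps$ sum
to at most $\kappa\sqrt h$. The remaining differences between conditional means
and realized values form a martingale with bounded increments. It is
$O(\sqrt{h\iota})$ at all times, except with probability $e^{-\iota}/2$.
\end{proof}

\section{Lower bounds and the Pareto frontier}\label{sec:lb}

The lower bounds in this section hold for all algorithms, including those that
know the margin. Recall that $\Gamma(S)=\sqrt{KST\ln N}$. We read $\Gamma/0$ as
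$\infty$.

\begin{theorem}\label{thm:lb}
Let $3\le K\le T$, $N\ge(50T)^8$, $S\in[T]$ and $\zeta\in[0,1]$. There is a
family of instances with $K$ arms, one constraint, at most $S-1$ switches, and
margin at least $\zeta$ in every round, with the following property. The family
contains a stationary instance, and every algorithm with
\[
\E[\Viol(T)]\le\min\{T,\Gamma(S)\}/112
\]
on this instance has $\E[\Reg(T)]\ge\min\{T,\Gamma(S)/\zeta\}/500$ on some
instance in the family. The family can be realized with a common policy class of
size at most $2N$, or with a common regression class of size at most $2N$.
\end{theorem}

The idea is to hide one feasible, high-reward policy in each segment. Each
segment is slightly too short for this policy to be found. We need more than
that: even after all $S$ segments, the algorithm should have essentially no
evidence that anything was hidden.

\subsection{Proof of Theorem~\ref{thm:lb}}

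\xhdr{Step 1 (construction).}
There is one \emph{safe} arm, with reward $0$ and $g=-\zeta$. There are $k=K-1$
\emph{risky} arms, with reward $1$ and random $g\in\{-1,+1\}$. (Up to scaling,
this is a packing constraint with consumption $(1+g)/2$ and budget $T/2$.)
Contexts are uniform on $[k]^N$. For $i\in[N]$, policy $\pi_i$ plays the risky
arm $x(i)$ in context $x$. The policy class consists of these policies and the
constant ones.

Split $[T]$ into $S$ nonempty segments of length at most
$L:=\lceil T/S\rceil$. Put
\[
\eps^2:=\min\Bigl\{\frac{k\ln N}{256L},\ \frac1{128}\Bigr\},\qquad
\eps_0:=\eps\,(1-1/k).
\]
Since $k/L\ge KS/(3T)$ and $\eps_0\ge\eps/2$, we have
\begin{align}\label{eq:eps}
\eps_0T\ \ge\ \min\{T,\Gamma(S)\}/56.
\end{align}
In environment $0$, every risky arm has $\E[g]=\eps_0$ in every context. In
environment $i\in[N]$, risky arm $a$ has
$\E[g\mid x]=\eps\cdot\ind{a\ne x(i)}$. This gives $N+1$ regression functions.

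The stationary instance uses environment $0$ throughout. The \emph{random
instance} uses an independent uniform environment from $[N]$ in each segment.
In environment $i\in[N]$, policy $\pi_i$ is feasible and has reward $1$. So on
the random instance, $\Reg(T)$ equals the number of safe pulls.

\xhdr{Step 2 (likelihood ratios).}
Fix the algorithm's random bits, a segment of length $L'\le L$, and the history
before this segment. Let $P_i$ be the law of the segment's transcript in
environment $i$, and let $H=N^{1/4}$. In Steps 2--4 we prove that
\begin{align}\label{eq:tv}
\mathrm{TV}\Bigl(P_0,\ \frac1N\sum_{i\in[N]}P_i\Bigr)\ \le\ \frac{5L'}{H}.
\end{align}
All probabilities in these steps are under $P_0$.

If $a_t$ is risky, let $u_{t,i}=\ind{a_t=x_t(i)}-1/k$ and
$\xi_t=-g_t/(1+\eps_0g_t)$. Otherwise let both be zero. The likelihood ratio of
$P_i$ to $P_0$ after $t$ rounds of the segment is the martingale
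\[
Z_{t,i}=\prod_{s\le t}(1+\eps\,u_{s,i}\,\xi_s).
\]
Given the past and $x_t$, the variable $\xi_t$ has mean $0$ and second moment at
most $1/(1-\eps_0^2)\le2$. Also $|\eps u_{t,i}\xi_t|\le1$. Let $A_i$ be the
event that $Z_{t,i}>H$ for some $t\le L'$.

\xhdr{Step 3 (few ratios become large).}
Call $i$ \emph{heavy} if $a_t=x_t(i)$ in at least $3L/k+2\ln N$ rounds of the
segment. Let $m=\lceil k\ln k\rceil$, so that $m\le\sqrt N$. Fix a set of $m$
indices, and let $C_t$ be the largest number of them whose policies recommend a
common arm in context $x_t$. The variables $C_t$ are independent and do not
depend on the algorithm. Moreover,
\[
\E[e^{C_t}]\le k\bigl(1+(e-1)/k\bigr)^m\le e^{3m/k}.
\]
If all $m$ indices are heavy, then $\sum_tC_t\ge m(3L/k+2\ln N)$. By Markov's
inequality, this has probability at most $N^{-2m}$. By a union bound, there are
$m$ or more heavy indices with probability at most $N^{-m}$. So the expected
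fraction of heavy indices is at most $m/N\le H^{-2}$.

Given the past and $x_t$, we have
$\E[(1+\eps u_{t,i}\xi_t)^3]\le1+8\eps^2u_{t,i}^2$. Hence
\[
Z_{t,i}^3\,\exp\Bigl(-8\eps^2\sum_{s\le t}u_{s,i}^2\Bigr)
\]
is a nonnegative supermartingale that starts at $1$. If $i$ is not heavy, then
$\sum_su_{s,i}^2\le4L/k+2\ln N$, and our choice of $\eps$ gives
$8\eps^2\sum_su_{s,i}^2\le\ln H$. If in addition $A_i$ occurs, the
supermartingale reaches $H^2$. By the maximal inequality, this has probability
at most $H^{-2}$. Altogether,
\begin{align}\label{eq:large}
\frac1N\sum_{i\in[N]}P_0(A_i)\le2H^{-2}.
\end{align}

\xhdr{Step 4 (the remaining ratios average out).}
Let $\widetilde Z_{t,i}$ be $Z_{t,i}$ stopped when it first exceeds $H$, so that
$\widetilde Z_{t,i}\le2H$. By optional stopping,
\[
\E|Z_{L',i}-\widetilde Z_{L',i}|
\le\E[(Z_{L',i}+\widetilde Z_{L',i})\mathbf{1}_{A_i}]
=2\,\E[\widetilde Z_{L',i}\mathbf{1}_{A_i}]\le4H\,P_0(A_i).
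\]
By \eqref{eq:large}, the average of these errors is at most $8/H$.

The average $\widetilde Z_t$ of the stopped ratios is a martingale. Its
increment is $\eps\xi_t\sum_i\omega_iu_{t,i}$, where the weights
$\omega_i\in[0,H/N]$ are determined before $x_t$ is drawn. The coordinates of
$x_t$ are independent. So, however $a_t$ is chosen, the conditional variance of
the increment is at most
\[
2\eps^2\sum_{a\in[k]}\E\Bigl[\Bigl(\sum_i\omega_i\bigl(\ind{x_t(i)=a}-1/k\bigr)
\Bigr)^2\Bigr]\ \le\ \sum_i\omega_i^2\ \le\ H^{-2}.
\]
Thus $\E|\widetilde Z_{L'}-1|\le\sqrt{L'}/H$. The left-hand side of
\eqref{eq:tv} equals $\frac12\E|\frac1N\sum_iZ_{L',i}-1|$, which is at most
$(\sqrt{L'}+8)/(2H)$. This proves \eqref{eq:tv}.

\xhdr{Step 5 (conclusion).}
The hidden indices are independent across segments. So we can couple the two
executions one segment at a time. By \eqref{eq:tv}, the full transcripts on the
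stationary and the random instance are within total variation $5T/H$. Their
expected numbers of safe pulls differ by at most $5T^2/H\le1/500$.

Let $n_0$ be the expected number of safe pulls on the stationary instance. By
the hypothesis and \eqref{eq:eps}, $\eps_0(T-n_0)-\zeta n_0\le\eps_0T/2$. Hence
\[
n_0\ \ge\ \frac{\eps_0T}{2(\eps_0+\zeta)}\ \ge\ \frac14\min\{T,\eps_0T/\zeta\}
\ \ge\ \frac{\min\{T,\Gamma(S)/\zeta\}}{224}.
\]
The expected regret on the random instance is at least $n_0-1/500$, which is at
least $\min\{T,\Gamma(S)/\zeta\}/500$. Some realization of the instance attains
this bound. \qed

\subsection{The frontier}

Fix $d$, and let $K,N,T$ be as in Theorem~\ref{thm:lb}. Consider instances
whose policy class has size at most $2N$; the case of regression classes is
identical. Let $\Risk_A(S,\zeta)$ be the worst-case expected pacing regret of
algorithm $A$ over such instances with at most $S-1$ switches and all margins at
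least $\zeta$. Recall $\Psi_V$ from \eqref{eq:profile}.

\begin{corollary}\label{cor:frontier}
Below, $S$ ranges over $[T]$, $\zeta$ over $[0,1]$, and $V$ over $[0,T]$.
\begin{itemize}
\item[(a)] For every $V$, some algorithm $A$ has
$\Risk_A(S,\zeta)=\tO(\Psi_V(S,\zeta))$ for all $S$ and $\zeta$.
\item[(b)] For every algorithm $A$ and every $\zeta$, there is a $V$ such that
$\Risk_A(S,\zeta)\ge\Psi_V(S,\zeta)/500$ for all $S$.
\item[(c)] For every $S$ and $\zeta$, we have
$\inf_A\Risk_A(S,\zeta)=\widetilde\Theta(\min\{T,\Gamma(S)\})$. In contrast, if
$K\ln N\le T$, then
\[
\inf_A\ \max_{S}\ \frac{\Risk_A(S,\zeta)}{\min\{T,\Gamma(S)\}}
=\widetilde\Theta\Bigl(\min\Bigl\{\frac1\zeta,\
\Bigl(\frac T{K\ln N}\Bigr)^{1/4}\Bigr\}\Bigr).
\]
\end{itemize}
\end{corollary}
\begin{proof}
(a) Take $\delta=1/T$. By Section~\ref{sec:primal}, $R\le c\,\Gamma(S)$ for a
known $c=\tO(1)$ that does not depend on $S$. Use $\Ladder(2cV)$. If
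$\Gamma(S)\le V$, apply parts (a) and (c) of Theorem~\ref{thm:main}. Otherwise
apply parts (a) and (b), together with the trivial bound $T$.

(b) Take $V=\min\{T,112\,\Risk_A(1,\zeta)\}$. If $\Gamma(S)\le V$ or $V=T$, then
$\Psi_V(S,\zeta)\le V\le112\,\Risk_A(S,\zeta)$, because $\Risk_A$ is
nondecreasing in $S$. Otherwise Theorem~\ref{thm:lb} applies.

(c) For the first claim, note that $\Psi_V(S,\zeta)\ge\min\{T,\Gamma(S)\}$ for
every $V$, with equality at $V=\min\{T,\Gamma(S)\}$.

For the second claim, let $P(V)=\max_S\Psi_V(S,\zeta)/\min\{T,\Gamma(S)\}$. By
(a) and (b), it suffices to minimize $P(V)$. Put $V^*=\sqrt{T\,\Gamma(1)}$ and
$Q=T/V^*=V^*/\Gamma(1)$, so that $Q=(T/(K\ln N))^{1/4}$. Then $P(0)\le1/\zeta$
and $P(V^*)\le Q$. Conversely, if $V\ge V^*$, then $S=1$ shows that $P(V)\ge Q$.
If $V<V^*$, take the least $S$ with $\Gamma(S)\ge V^*$. It has
$\Gamma(S)\le\sqrt2\,V^*$, so $P(V)\ge\min\{Q/\sqrt2,\,1/\zeta\}$.
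\end{proof}

\subsection{Two arms and no contexts}

A large policy class is not needed to make adaptation fail.

\begin{theorem}\label{thm:two}
Consider two arms, one constraint and no contexts. Suppose an algorithm has
$\E[\Viol(T)]\le V$ on every feasible stationary instance, where $V>0$. Let
$S\in[T]$ satisfy $S\ge10^6\,V^4/T^2$. Then $\E[\Reg(T)]\ge T/4$ on some
feasible instance with at most $S-1$ switches. This holds even if the outcomes
of both arms are revealed after each round.
\end{theorem}
\begin{proof}
Let $\eps=8V/T$; the conditions on $S$ imply $\eps\le1/2$. The safe arm has
$r=g=0$. The risky arm has $r=1$ and $g\in\{-1,+1\}$. In the stationary
instance $\E[g]=\eps$, so the expected number of risky pulls is at most $T/8$.

In the random instance, there are $S$ segments with lengths $L_j\le2T/S$. In
segment $j$ we set $\E[g]=\eps(1+\xi_j)$, where the $\xi_j$ are independent
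uniform signs. Then $\E[\sum_t\Opt_t]=T/2$. Let $\xi'_j$ be independent copies
of the signs. The $\chi^2$-divergence between the two laws of the risky arm's
outcome sequence satisfies
\[
1+\chi^2=\prod_j\E\Bigl[\Bigl(1+\frac{\xi_j\xi_j'\eps^2}{1-\eps^2}\Bigr)^{L_j}\Bigr]
\le\prod_j\cosh(2L_j\eps^2)\le\exp(4T^2\eps^4/S)\le1.02.
\]
So their total variation distance is at most $1/8$. The expected reward on the
random instance is therefore at most $T/4$.
\end{proof}

\section{Conclusions and open questions}

We have characterized the pacing regret that is achievable in \CBwLC{} when the
amount of change is unknown. Slater's condition is not needed for optimal rates
when the number of switches is known, but the margin sets the price of not
knowing this number. One modular algorithm attains every optimal trade-off.

Two questions remain. First, our matching lower bound requires
$N\ge\mathrm{poly}(T)$. With two arms, no contexts and no margin, we show that
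violation $V$ can cover about $V^2/T$ switches and cannot cover more than about
$V^4/T^2$. These bounds agree up to logarithms when $V=\tO(\sqrt T)$, but we do
not determine the threshold for larger $V$. Second, our guarantees count changes
of the environment. \citet{SZSF} also ask for guarantees that count only changes
of the benchmark, and we leave that question open.

\end{document}
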